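# A Sharp Complexity Threshold for Moreau Envelope Methods in Nonconvex Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreau envelope methods handle a nonconvex lower level through a minimax reformulation with a proximal parameter $\gamma$. Small $\gamma$ encodes only lower-level stationarity, whereas $\gamma=\infty$ gives the value-function penalty of the original bilevel problem. We determine exactly how large $\gamma$ can be. Suppose the lower-level curvature lies in $[-\rho,L]$. With an unconstrained lower level, stationary points of the reformulation can be found with polynomially many gradient calls if and only if $\gamma\le 1/\rho+1/L$. Over general convex constraint sets, this is possible if and only if $\gamma\le1/\rho$. Up to the threshold, we give a stochastic federated method with partial participation and linear speedup. Beyond it, the complexity at accuracy $\epsilon$ is $\exp(\epsilon^{-\Theta(1)})$. The lower bound holds for all randomized algorithms, in polynomial dimension, and even when gradients may be averaged over arbitrarily many lower-level responses.

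## 1 Introduction

Federated bilevel optimization (FBO) models nested learning problems whose data are spread over clients. Most of its theory needs a strongly convex lower level. The recent method MeFBO removes this requirement. Following Gao et al. (2023) and Liu et al. (2024), it penalizes the gap between the lower-level objective and its Moreau envelope. The resulting minimax problem is linear in the client objectives, so gradient averaging applies to it.

The proximal parameter $\gamma$ decides what this gap measures. Let the lower level be $\rho$-weakly convex. For $\gamma<1/\rho$, the gap vanishes at every lower-level stationary point, including local maxima. Larger values exclude stationary points with curvature below $-1/\gamma$, and $\gamma=\infty$ leaves only global minimizers. Guarantees for general nonconvex lower levels stop at $1/\rho$. This raises the following question:

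> For which $\gamma$ can a first-order method efficiently find a stationary point of the Moreau envelope reformulation?

An answer has to overcome three difficulties.

**Loss of concavity.** For $\gamma>1/\rho$ the inner maximization is nonconcave and the envelope may be nonsmooth. The existing analyses no longer apply.

**Nonunique responses.** A minimizer of the penalty may then be stationary only on average over several responses. Hardness of finding a single stationary pair does not settle this weaker problem.

**No room for constants.** To locate a threshold, a hard instance must work with curvature arbitrarily close to that of a tractable one.

### 1.1 Main contributions

Write $\gamma^*=1/\rho+1/L$ if the lower level is unconstrained, and $\gamma^*=1/\rho$ otherwise.

- For every $\gamma\le\gamma^*$, we give a polynomial-time stochastic federated method with linear speedup (Theorem 3.3). A change of variables reveals concavity beyond $1/\rho$.
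- For every $\gamma>\gamma^*$, we prove that any randomized algorithm needs $\exp(\epsilon^{-\Omega(1)})$ exact gradient calls (Theorem 3.4). This is our main result, and it includes the value-function penalty.
- For every $\gamma\le\infty$, we give a dimension-free method using $\exp(\tilde O(\epsilon^{-2}))$ calls (Theorem 3.5). Thus the form of the lower bound is correct.

Table 1: Ranges of $\gamma$ covered by first-order guarantees. LL means lower level and PL means Polyak–Łojasiewicz.

| Result | LL condition | Range | Cost |
|---|---|---|---|
| Value-function methods (Section 1.2) | convex or PL | $\gamma=\infty$ | polynomial |
| MEHA (Liu et al., 2024), MeFBO | nonconvex | within $\gamma<1/\rho$ | polynomial |
| IVSP (Alcantara et al., 2026) | nonconvex | $\gamma<1/\rho$ | polynomial |
| Theorem 3.3 | nonconvex | $\gamma\le\gamma^*$ | polynomial |
| Theorems 3.4 and 3.5 | nonconvex | $\gamma^*<\gamma\le\infty$ | $\exp(\epsilon^{-\Theta(1)})$ |

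The closest lower bound is that of Bernasconi et al. (2026), who show that finding a stationary pair of a nonconvex-nonconcave function on a box takes exponentially many queries. Theorem 3.4 goes further in two respects. It concerns a weaker solution concept, which Theorem 3.5 shows can be reached at dimension-free cost. It also holds within the Moreau envelope class, down to the exact boundary of tractability.

### 1.2 Related work

Value-function methods are analyzed under strong convexity (Kwon et al., 2023), convexity (Lu & Mei, 2024), or PL conditions (Liu et al., 2022; Shen & Chen, 2023). Zhang et al. (2026) study second-order stationarity at a nonconvex lower level. Earlier bilevel lower bounds concern hypergradients (Chen et al., 2024; Gu et al., 2026) or global solutions (Bolte et al., 2024).

For minimax problems, Daskalakis et al. (2021) proved hardness under coupled constraints, and Bernasconi & Castiglioni (2026) proved PPAD-hardness under product constraints. Keswani et al. (2022) obtain dimension-free rates for a different, greedy notion of equilibrium. Ananthakrishnan et al. (2025) find exponential dependence on $1/\epsilon$ for local Stackelberg equilibria against a learning agent.

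Several tools below are borrowed. Once concavity is exposed, the analysis of Algorithm 1 follows Lin et al. (2020), and its coordinates resemble the central differences of Chen et al. (2025). Algorithm 2 picks directions by online learning, as in Cutkosky et al. (2023), and nests learners as in Dagan et al. (2024) and Peng & Rubinstein (2024). The lower bound uses the robust zero-chain method of Carmon et al. (2020). Its tree recalls reversible pebbling (Bennett, 1989).

## 2 Proposed Approach

We consider
$$\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad y\in\arg\min_{Y}G(x,\cdot),\tag{1}$$
where $F=\frac1n\sum_i f_i$ and $G=\frac1n\sum_i g_i$ are averages over $n$ clients. The sets $X\subseteq\mathbb R^{d_x}$ and $Y\subseteq\mathbb R^{d_y}$ are closed and convex. Put $z=(x,y)$ and $Z=X\times Y$.

### 2.1 The minimax reformulation and its stationary points

For a penalty $c\ge1$ and $\gamma\in(0,\infty]$, define
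$$\Upsilon_\gamma(z,\theta)=F(x,y)+c\Big[G(x,y)-G(x,\theta)-\frac{\|\theta-y\|^2}{2\gamma}\Big].\tag{2}$$
This is $c$ times the minimax objective of MeFBO. The penalty function is $\mathcal P(z)=\sup_{\theta\in Y}\Upsilon_\gamma(z,\theta)$. Below, $\mathcal N$ denotes a normal cone.

**Definition 2.1.** A point $z\in Z$ is *$\epsilon$-stationary* if there is a finitely supported random $\theta\in Y$, whose values we call *responses*, such that
$$\operatorname{dist}\big(0,\mathbb E\nabla_z\Upsilon_\gamma(z,\theta)+\mathcal N_Z(z)\big)\le\epsilon$$
and every response satisfies
$$\operatorname{dist}\big(0,-\nabla_\theta\Upsilon_\gamma(z,\theta)+\mathcal N_Y(\theta)\big)\le\epsilon .$$
For a single response, $\operatorname{res}(z,\theta)^2$ denotes the sum of the two squared distances.

For $\gamma<1/\rho$, strong concavity puts every response near the unique maximizer. The definition then agrees with the measure of MeFBO up to scaling and constants. For general $\gamma$, it includes approximate fixed points of gradient descent ascent. By Danskin's theorem, it also includes all approximate Clarke stationary points of $\mathcal P$, whenever the maximizers exist and are locally bounded. Our lower bound therefore applies to both of these notions.

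### 2.2 Proposed algorithms

**Coordinates.** If $Y=\mathbb R^{d_y}$, let $\alpha=\rho/(\rho+L)$ and use the variables $p=(x,\bar y)$ and $q$ given by
$$y=\bar y+\alpha q,\qquad\theta=\bar y-(1-\alpha)q.\tag{3}$$
Otherwise use $p=z$ and $q=\theta$. In both cases the feasible set is a product of closed convex sets. Let $\Lambda(p,q)$ be $\Upsilon_{\gamma'}$ in these coordinates. The parameter $\gamma'$ is set in Theorem 3.3 and equals $\gamma$ unless $\gamma$ is very close to $\gamma^*$.

**Algorithm 1** (for $\gamma\le\gamma^*$). Start at $z=z_0$, $\theta=y_0$, and repeat $I$ times:

1. *On the client side.* In each of $B$ independent rounds, $P$ clients are sampled uniformly without replacement. Each averages $\tau$ stochastic gradients of its own version of $\Lambda$ at the current point.
2. *On the server side.* Average the replies into $(\hat g_p,\hat g_q)$ and set
$$p\leftarrow\operatorname{Proj}\big(p-\hat g_p/(8\varkappa^2\bar\ell)\big),\qquad q\leftarrow\operatorname{Proj}\big(q+\hat g_q/\bar\ell\big).$$

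Output the pair $(z,\theta)$ obtained after a uniformly random iteration.

The second method is recursive. We state it with $\Upsilon=\Upsilon_\gamma$ rescaled to be $1$-smooth. Let $C_z=\{d:z+d\in Z,\ \|d\|\le r\}$. The parameters $r,K,\Gamma,D$ are set in Appendix A.4.

**Algorithm 2** (for any $\gamma$). Call $\mathrm{Respond}(z_0,D)$. Here $\mathrm{Respond}((x,y),0)$ returns $y$, and $\mathrm{Respond}(z,j)$ with $j\ge1$ acts as follows.

1. Set $d_1=0$. For $i=1,\dots,K$:
   - Starting from $\mathrm{Respond}(z+d_i,j-1)$, run unit-step projected gradient ascent on $\Upsilon(z+d_i,\cdot)$ until a step has length at most $r/2$. Let $\theta_i$ be the last iterate.
   - Set $\xi_i=\nabla_z\Upsilon(z,\theta_i)$ and $d_{i+1}=\operatorname{Proj}_{C_z}\big(d_i-r\xi_i/(\Gamma\sqrt K)\big)$.
2. Let $\bar\xi$ be the average of the $\xi_i$ and $z^+=\operatorname{Proj}_Z(z-\bar\xi)$. If $\|z^+-z\|\le r$, halt the whole algorithm. Output $z^+$ with the uniform distribution on $\theta_1,\dots,\theta_K$.
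3. Otherwise return a $\theta_i$ minimizing $\langle\xi_i,d_i\rangle$.

## 3 Theoretical Investigation

### 3.1 Assumptions

**Assumption 3.1.** There are positive constants $\ell,\rho,L,\Delta$ and a point $z_0\in Z$ such that, on the whole space:

(i) $F$ and $G$ have $\ell$-Lipschitz gradients.

(ii) For every $x$, the function $G(x,\cdot)+\frac\rho2\|\cdot\|^2$ is convex and $G(x,\cdot)+\frac1cF(x,\cdot)-\frac L2\|\cdot\|^2$ is concave.

(iii) $F$ and $G$ are bounded below, and $U(z):=F(z)-\inf F+c\,(G(z)-\inf G)$ satisfies $U(z_0)\le\Delta$.

**Assumption 3.2.** Clients draw independent unbiased gradients of $f_i$ and $g_i$ with variance at most $\sigma^2$. Both $\frac1n\sum_i\|\nabla f_i-\nabla F\|^2$ and $\frac1n\sum_i\|\nabla g_i-\nabla G\|^2$ are at most $\zeta^2$ everywhere.

Part (i) of Assumption 3.1 already gives part (ii) with $\rho=\ell$ and $L=(1+1/c)\ell$. Assumption 3.2 is used only in Theorem 3.3.

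### 3.2 Convergence results and complexity analysis

Throughout, $0<\epsilon^2\le c\ell\Delta$. Set
$$\bar\ell=15c\Big(\ell+\frac1\gamma\Big),\qquad\Delta'=\Big(1+\frac\rho L\Big)\Delta,\qquad \mathcal V=c^2\Big(\frac{\sigma^2}{P\tau}+\frac{\zeta^2(n-P)}{P(n-1)}\Big),$$
where the last fraction is zero if $P=n$.

**Theorem 3.3 (Up to the threshold).** *Let Assumptions 3.1 and 3.2 hold and let $\gamma\le\gamma^*$. Put*
$$\mu=\max\Big\{c\Big(\frac1\gamma-\frac1{\gamma^*}\Big),\frac{\epsilon^2}{300\Delta'}\Big\},\qquad\frac1{\gamma'}=\frac1{\gamma^*}+\frac\mu c,\qquad\varkappa=\frac{\bar\ell}\mu .$$
*For suitable $I$ and $B$, Algorithm 1 achieves $\mathbb E\operatorname{res}(z,\theta)^2\le\epsilon^2$. Its number of communication rounds is*
$$IB=O\Big(\frac{\varkappa^2\bar\ell\Delta'}{\epsilon^2}\Big(1+\frac{\varkappa^2\mathcal V}{\epsilon^2}\Big)\Big).$$

For the lower bound, a *query* returns the exact values and gradients of $F$ and $G$ at any chosen point. The algorithm knows the constraint sets.

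**Theorem 3.4 (Beyond the threshold).** *Fix $\rho,L>0$ and $\gamma\in(0,\infty]$ in one of two cases:*

- **(U)** $\gamma>1/\rho+1/L$ *and $Y$ is the whole space;*
- **(C)** $\gamma>1/\rho$ *and $Y$ is a suitable translate of a second-order cone.*

*For all sufficiently large $k$ and all $c\ge1$, there is a family of instances with $X=\mathbb R^{k^{60}}$ and $d_y=k^{60}+1$ that satisfy Assumption 3.1 with $\ell=\max\{\rho,L\}$ and $\Delta=1$, and for which the following holds. For every randomized algorithm making at most $2^k$ queries, there is an instance on which its output is $(k^{-140}/\sqrt c)$-stationary with probability at most $1/10$.*

**Theorem 3.5 (Any proximal parameter).** *Let Assumption 3.1 hold, let $\gamma\in(0,\infty]$, and put $N=\bar\ell\Delta/\epsilon^2$. Algorithm 2 finds an $\epsilon$-stationary point, together with $O(N^2)$ responses, using $N^{O(N)}$ queries.*

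These theorems and Markov's inequality give the classification.

**Corollary 3.6.** *Fix $\rho,L,\gamma,c$, and take $\ell=\max\{\rho,L\}$ and $\Delta=1$. An $\epsilon$-stationary point can be found with probability $2/3$ using $\operatorname{poly}(d_x,d_y,1/\epsilon)$ queries:*

- *for all instances with $Y=\mathbb R^{d_y}$, if and only if $\gamma\le1/\rho+1/L$;*
- *for all instances with closed convex $Y$, if and only if $\gamma\le1/\rho$.*

*Beyond these thresholds, the worst-case query complexity over all dimensions is $\exp(\epsilon^{-\Theta(1)})$.*

We add four remarks.

(1) For fixed $\gamma<\gamma^*$, the number $\varkappa$ is bounded independently of $c$ and $\epsilon$. The stochastic term in Theorem 3.3 decreases as $1/P$, which is linear speedup.

(2) Theorem 3.4 counts all gradient calls and already holds with identical clients. Polynomially many clients and local steps cannot circumvent it.

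(3) The case $\gamma=\infty$ shows that value-function methods need some assumption beyond smoothness, such as convexity or PL, to have polynomial stationarity guarantees.

(4) The results concern stationarity of (2) at a given penalty, and do not assert that (1) is solved. For $1/\rho<\gamma\le\gamma^*$, the response found by Algorithm 1 need not be a global maximizer.

## 4 Conclusion

The Moreau envelope reformulation has an exact computational threshold in its proximal parameter. Under general constraints, the threshold is the familiar weak-convexity limit. Without lower-level constraints, it is larger by exactly $1/L$. Beyond it, stationarity is attainable at dimension-free cost but not at polynomial cost. We have not optimized the exponents, and the precise power of $1/\epsilon$ inside the exponential remains open.

# Appendix

## A Proofs

### A.1 Notations

Write $q_+=\max\{q,0\}$. Definition (2) gives the identity
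$$\Upsilon_\gamma(z,\theta)-\inf F=U(z)-U'(z,\theta),\tag{4}$$
where
$$U'(z,\theta)=c\,(G(x,\theta)-\inf G)+\frac{c\|\theta-y\|^2}{2\gamma}\ge0 .$$
A nonnegative function $f$ with upper curvature bound $\beta$ satisfies $\|\nabla f\|^2\le2\beta f$, as one sees by minimizing its quadratic upper bound. Hence
$$f(z+d)\le\big(\sqrt{f(z)}+\sqrt{\beta/2}\,\|d\|\big)^2.\tag{5}$$

### A.2 A proof sketch

**Step 1. Hidden concavity.** Coordinates (3) divide the displacement $y-\theta$ between the two copies of the lower-level variable. The best division reduces the adverse curvature from $\rho$ to $\rho L/(\rho+L)$.

**Step 2. Recursion.** Each level of Algorithm 2 either finds a stationary point or raises the value guaranteed to the maximizer. That value is bounded at $z_0$.

**Step 3. A long chain of small height.** The hard instance places $2^k-1$ stages on a binary tree, with at most $k$ active at once. Passing from a left subtree to a right subtree requires the leader to cross a barrier. Beyond the threshold, a lower-level coordinate can push the leader across while exerting almost no force on its ancestors. Thus only the last stage can be stationary.

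### A.3 Preliminary lemma

**Lemma A.1.** *In the setting of Theorem 3.3, let $\Phi(p)$ be the maximum of $\Lambda(p,q)$ over feasible $q$. Then:*

(i) *$\Lambda$ is $\bar\ell$-smooth and $\mu$-strongly concave in $q$.*

(ii) *Each feasible $p$ has a feasible $q^\circ(p)$ with $\Lambda(p,q^\circ(p))\ge\inf F$ and $\|q-q^\circ(p)\|=\|y-\theta\|$ for all $q$.*

(iii) $\Phi(p_0)-\inf F\le\Delta'$.

*Proof.* (i) Since $1/\gamma'\le1/\gamma+\ell$, the function $\Upsilon_{\gamma'}$ is $5c(\ell+1/\gamma)$-smooth. The map (3) and its inverse have norm at most $\sqrt3$, which gives smoothness.

If $q=\theta$, the curvature in $q$ is at most $c(\rho-1/\gamma')=-\mu$. Under (3), Assumption 3.1(ii) bounds it by
$$c\Big(\alpha^2L+(1-\alpha)^2\rho-\frac1{\gamma'}\Big)=c\Big(\frac{\rho L}{\rho+L}-\frac1{\gamma'}\Big)=-\mu .$$

(ii) Take the value of $q$ at which $y=\theta$.

(iii) If $q=\theta$, this follows from (4). Under (3), apply (5) to $U(x_0,\cdot)$ with $\beta=cL$:
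$$U(x_0,y_0+\alpha q)\le\big(\sqrt\Delta+\alpha\sqrt{cL/2}\,\|q\|\big)^2\le\Delta'+\Big(1+\frac L\rho\Big)\frac{c\alpha^2L}2\|q\|^2 .$$
The last term equals $c\|q\|^2/(2\gamma^*)$. Now use (4) and $\gamma'<\gamma^*$. ∎

### A.4 Convergence analysis

In this subsection we divide $\Upsilon$, $\inf F$, $U$, $\Delta$, $\mu$ and $\epsilon$ by $\bar\ell$, so that $\bar\ell=1$.

**Proof of Theorem 3.3.** For a large absolute constant $C$, take, in the original units,
$$I=\lceil C\varkappa^2\bar\ell\Delta'/\epsilon^2\rceil,\qquad B=1+\lfloor27C\varkappa^2\mathcal V/\epsilon^2\rfloor .$$
By the variance formula for sampling without replacement, one round estimates $\nabla\Upsilon_{\gamma'}$ without bias and with variance at most $9\mathcal V$. So the error $e$ in the estimate of $\nabla\Lambda$ satisfies $\mathbb E\|e\|^2\le\epsilon^2/(C\varkappa^2)$.

By Lemma A.1(i) and Danskin's theorem, the maximizer $q^*(p)$ is $\varkappa$-Lipschitz. Also $\Phi$ is $2\varkappa$-smooth, with $\nabla\Phi(p)=\nabla_p\Lambda(p,q^*(p))$ (see Lin et al., 2020).

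Consider one step $(p,q)\to(p^+,q^+)$. Put $s=\|p^+-p\|$ and $d=\|q-q^*(p)\|$. The exact ascent map contracts by $1-1/\varkappa$, so $d^+\le(1-1/\varkappa)d+\|e\|+\varkappa s$. By convexity of the square,
$$(d^+)^2\le(1-1/\varkappa)d^2+2\varkappa\|e\|^2+2\varkappa^3s^2 .$$
The projection inequality gives $\langle\hat g_p,p^+-p\rangle\le-8\varkappa^2s^2$. Therefore
$$\Phi(p^+)-\Phi(p)\le-8\varkappa^2s^2+(d+\|e\|)s+\varkappa s^2\le-6\varkappa^2s^2+\frac{d^2}{2\varkappa^2}+\frac{\|e\|^2}2 .$$
Hence $V=\Phi(p)-\inf F+d^2/\varkappa$, which is nonnegative by Lemma A.1(ii), satisfies
$$V^+\le V-4\varkappa^2s^2-\frac{d^2}{2\varkappa^2}+3\|e\|^2.\tag{6}$$
Strong concavity gives $\mu\|q^*(p)-q^\circ(p)\|^2\le2(\Phi(p)-\inf F)$. With Lemma A.1, this yields $V_0\le3\Delta'$ and $\mu\|y-\theta\|^2\le4V$. By (6), $\mathbb EV\le9\Delta'$ at every iterate.

The two projections supply the normal vectors $8\varkappa^2(p-p^+)-\hat g_p$ at $p^+$ and $q+\hat g_q-q^+$ at $q^+$. Moreover $\|q^+-q\|\le2d+\|e\|$. By smoothness, the squared residual of $\Upsilon_{\gamma'}$ at the new point is $O(\varkappa^4s^2+d^2+\|e\|^2)$. Summing (6), its expectation at the output is $O(\varkappa^2\Delta'/I+\epsilon^2/C)$. This is at most $\epsilon^2/4$ for large $C$.

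If $\gamma'=\gamma$, we are done. Otherwise $\mu=\epsilon^2/(300\Delta')$, and
$$\mathbb E\|\nabla\Upsilon_\gamma-\nabla\Upsilon_{\gamma'}\|^2\le2\mu^2\,\mathbb E\|y-\theta\|^2\le72\mu\Delta'<\epsilon^2/4 .$$
The triangle inequality completes the proof. ∎

**Proof of Theorem 3.5.** Take
$$r=\epsilon/3,\quad D=\lfloor4\Delta/r^2\rfloor+1,\quad\bar U=(\sqrt\Delta+Dr)^2,\quad\Gamma=3\sqrt{\bar U}+r,\quad K=\lceil16\Gamma^2/r^2\rceil .$$
Every call is made within distance $Dr$ of $z_0$, where $U\le\bar U$ by (5). We prove by induction on $j$ that
$$\text{if }\mathrm{Respond}(z,j)\text{ returns }\theta,\text{ then }\Upsilon(z,\theta)\ge\inf F+jr^2/4.\tag{7}$$
For $j=0$ this holds because $\Upsilon(z,y)=F(z)$.

Let $j\ge1$. An ascent step increases $\Upsilon$ by at least half its squared length. By (4) and the induction hypothesis, each ascent stops within $8\bar U/r^2+1$ steps. At $(z+d_i,\theta_i)$ we then have $U'\le U\le\bar U$. Both functions are nonnegative and $1$-smooth, so $\|\nabla\Upsilon\|\le2\sqrt{2\bar U}$ there. Thus $\|\xi_i\|\le\Gamma$.

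The regret bound for online gradient descent (Zinkevich, 2003) now gives
$$\frac1K\sum_i\langle\xi_i,d_i\rangle\le\langle\bar\xi,d\rangle+\frac{r\Gamma}{\sqrt K}\le\langle\bar\xi,d\rangle+\frac{r^2}4\qquad\text{for all }d\in C_z .$$
Suppose the call returns. Then $d=r(z^+-z)/\|z^+-z\|$ lies in $C_z$, and $\langle\bar\xi,d\rangle\le-r\|z^+-z\|<-r^2$. So the selected index has $\langle\xi_i,d_i\rangle<-3r^2/4$. Smoothness gives
$$\Upsilon(z,\theta_i)\ge\Upsilon(z+d_i,\theta_i)-\langle\xi_i,d_i\rangle-r^2/2\ge\Upsilon(z+d_i,\theta_i)+r^2/4,$$
which proves (7).

By (4), $\Upsilon(z_0,\cdot)\le\inf F+\Delta<\inf F+Dr^2/4$. The outermost call therefore cannot return, and some call halts the algorithm.

In that call, $z-\bar\xi-z^+\in\mathcal N_Z(z^+)$, so the first distance in Definition 2.1 is at most $2r$ at $z^+$. Each $\theta_i$ has residual at most $r$ at $z+d_i$, and hence at most $3r=\epsilon$ at $z^+$. Finally, $D=O(N)$, and both $K$ and $\bar U/r^2$ are $O(N^2)$. The total number of queries is $N^{O(N)}$. ∎

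### A.5 Complexity analysis: proof of Theorem 3.4

Here $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, with constants depending only on $\rho,L,\gamma$. Set
$$\kappa=1/\gamma,\qquad\delta=k^{-4},\qquad R=\delta^{-5},\qquad d=\delta^{-15}=k^{60}.$$

- In case (U), choose $a\in(0,L)$ with $\gamma>1/\rho+1/a$. Then $a>\kappa$. Put $\kappa'=\kappa^2/(a-\kappa)$.
- In case (C), put $a=L/2$ and $\kappa'=0$.

Let $b=a+\kappa+\kappa'$. The difference $b-a$ equals $1/(\gamma-1/a)$ in case (U) and $1/\gamma$ in case (C). In both cases it is less than $\rho$, so we can fix $m$ with
$$b<m<a+\rho.\tag{8}$$
This is where the threshold enters.

#### The tree function

Take a complete binary tree with $J=2^k-1$ internal nodes, numbered $1,\dots,J$ in in-order. Label its leaves $\lambda_0,\dots,\lambda_J$ from left to right. Then $\lambda_{j-1}$ lies in the left subtree of $j$ and, if $j\ge2$, in the right subtree of $j-1$.

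Fix three smooth functions with compactly supported derivatives:

- $S$ is nondecreasing, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.
- $\psi:\mathbb R\to[0,4]$ is nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,4]$.
- $\omega:\mathbb R\to[0,5]$ is nonincreasing, with $\omega'=-1$ on $[-1,2]$.

Each node $j$ has a leader coordinate $p_j$ and a follower coordinate $q_j$. Put $u_j=S(p_j-1)$. Every vertex has an *amplitude* $s$ and a *weight* $W$. Both equal $1$ at the root, and at the children of $j$ they are
$$\begin{aligned}s_{\rm left}&=s_j\big(1-S(p_j-2)\big),&W_{\rm left}&=W_j(1-u_j),\\ s_{\rm right}&=s_j\,S(p_j-3),&W_{\rm right}&=W_j\,S(p_j-3)^2.\end{aligned}$$
By induction, $0\le W\le s^2\le1$. Two siblings never both have positive amplitude. So the vertices with $s>0$ lie on a single path from the root.

For $s\ge0$, let
$$\Theta(q,s)=\max_{0\le r\le s}\big(rq-r^2/2\big)=\tfrac12\big(q_+^2-(q-s)_+^2\big).$$
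This function is convex in $q$, with $\partial_q\Theta=\min\{q_+,s\}$ and $\partial_s\Theta=(q-s)_+$. It satisfies
$$\Theta\ge sq-\tfrac12s^2,\qquad\Theta\ge\tfrac12\min\{q_+,s\}^2,\qquad\Theta\ge s(q-s)_+.\tag{9}$$
Define
$$H_j=m\big(1-u_j+\delta\omega(p_j)\big)\Theta(q_j,s_j)+mu_j\Big(s_jq_j-\frac m{2b}s_j^2\Big),$$
$$h=\sum_{j=1}^J\Big[H_j+\delta\,s_{\lambda_{j-1}}q_j-k^{-2}W_j\psi(p_j)\Big].\tag{10}$$
Given unit vectors $e_1,\dots,e_{2J}\in\mathbb R^d$, we regard $h$ as a function of $(x,v)\in\mathbb R^d\times\mathbb R^d$ through
$$q_j=\langle e_{2j-1},v\rangle-\delta^2,\qquad p_j=\langle e_{2j},x\rangle .$$
Call the vectors *admissible* if $|\langle e_i,e_l\rangle|\le\delta^6$ for all $i\ne l$.

**Lemma A.2.** (i) *We have $|h|=O(k(1+\|v\|))$, $\|\nabla_qh\|_1=O(k)$ and $\|\nabla_ph\|_1=O(k^2(1+\|v\|))$. The gradient in $(x,v)$ is locally Lipschitz, with $\|\nabla^2h\|=O(k^3(1+\|v\|))$ almost everywhere. For admissible vectors, $h(x,\cdot)$ is convex and $(m+o(1))$-smooth.*

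(ii) *Order the coordinates as $q_1,p_1,q_2,\dots,p_J$. Call $q_j$ dormant if $q_j<0$, and $p_j$ dormant if $p_j<1$. On the set where all coordinates from position $i$ onward are dormant, $h$ does not depend on those after position $i$.*

*Proof.* (i) Where $s_j=0$, the $j$th summand and its gradient vanish, and so does its Hessian almost everywhere. Thus at most $k$ summands contribute at any point. Each depends on $O(k)$ coordinates. Its partial derivatives up to order two are $O(1+\|v\|)$, and its $q_j$-derivative is $O(1)$. Its curvature in $q_j$ lies in $[0,m(1+5\delta)]$. Finally, the Gram matrix of at most $k$ admissible vectors has norm at most $1+k\delta^6$.

(ii) If $p_j$ and $q_j$ are dormant, then $p_j$ enters only through $\omega(p_j)\Theta(q_j,s_j)=0$. If $p_{j-1}$, $q_j$ and $p_j$ are dormant, then $\Theta(q_j,s_j)=u_j=s_{\lambda_{j-1}}=0$, so $q_j$ does not enter. Hence all the relevant partial derivatives vanish on this convex set. ∎

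#### The bilevel instance

Write $y=(t,v)\in\mathbb R\times\mathbb R^d$ and $e_0=(1,0)$. Put
$$\vartheta=\frac\kappa{a+\kappa},\qquad a'=\frac{a^2}{a+\kappa},\qquad M=\frac{4R}{1-\vartheta},\qquad z^\circ=(0,\vartheta Me_0).$$
In case (C), take $Y=\{(t,v):t+\|v\|\le M\}$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. Define
$$G(x,y)=\frac a2\|y\|^2-\tilde h(x,y),\qquad\tilde h(x,y)=\chi\Big(\frac{z-z^\circ}R\Big)h(x,v),\qquad F(x,y)=\delta^4\Omega(x)+\phi(t).$$
Here $\Omega$ is the Huber function with $\Omega(0)=0$ whose gradient is the projection onto the ball of radius $R$. The function $\phi$ is convex. On $(-\infty,2M]$ its slope is $-a'M$ in case (U) and $-2a'M$ in case (C). After $2M$, the slope increases at rate $\delta/c$ until it reaches zero, and then stays zero.

We first analyze this instance with penalty $1$ in (2), and rescale it at the end.

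**Lemma A.3.** *Let $(x,y)$ be $\delta^5$-stationary for penalty $1$. Let $v$ denote the last $d$ coordinates of the random response. For large $k$, we have $\|x\|\le R$ and*
$$\delta^4x=-\mathbb E\nabla_xh(x,v)+O(\delta^5).\tag{11}$$
*Moreover, every response satisfies $\|v\|=O(k)$ and*
$$(a+\kappa)v+\kappa'\,\mathbb Ev=\nabla_vh(x,v)+O(\delta^5).\tag{12}$$

*Proof.* By Lemma A.2(i), $\|\nabla_y\tilde h\|=O(k)$ everywhere. So each response satisfies $(a+\kappa)(\theta-\vartheta y)+\nu=O(k)$ for some $\nu\in\mathcal N_Y(\theta)$. Since $\vartheta y\in Y$, taking the inner product with $\theta-\vartheta y$ gives $\theta=\vartheta y+O(k)$.

Substituting this into the condition on $y$, we obtain
$$\phi'(t)e_0+a'y+\nu'=O(k)\qquad\text{for some }\nu'\in\mathcal N_Y(y).\tag{13}$$
In case (U), the function $\phi(t)+\frac{a'}2\|y\|^2$ is strongly convex with minimizer $Me_0$. Hence $y=Me_0+O(k)$.

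In case (C), put $w=Me_0-y$. Then $\|w\|\le\sqrt2(M-t)$ and $\langle\nu',w\rangle\le0$. The inner product of the left side of (13) with $w$ is at most
$$-a'M(M-t)-a'\|w\|^2\le-a'M\|w\|/\sqrt2 .$$
Since $k=o(M)$, this forces $y=Me_0$.

In both cases $\tilde h$ vanishes near $(x,y)$, and every response $\theta=\vartheta Me_0+O(k)$ is interior to $Y$. In particular $\|v\|=O(k)$, so $\|\nabla_x\tilde h(x,\theta)\|=O(k^3)$. The condition on $x$ reads
$$\delta^4\nabla\Omega(x)+\mathbb E\nabla_x\tilde h(x,\theta)=O(\delta^5).$$
Thus $\|\nabla\Omega(x)\|=O(k^3\delta^{-4})=o(R)$. It follows that $\nabla\Omega(x)=x$ and that the cutoff equals $1$ near every $(x,\theta)$. This proves (11).

Let $v_y$ be the last $d$ coordinates of $y$. Each response satisfies $(a+\kappa)v-\kappa v_y=\nabla_vh+O(\delta^5)$. In case (C), $v_y=0$. In case (U), the condition on $y$ gives $(a-\kappa)v_y+\kappa\,\mathbb Ev=O(\delta^5)$. Both cases yield (12). ∎

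**Lemma A.4.** *For admissible vectors and large $k$, every point as in Lemma A.3 has $p_J>4$.*

*Proof.* Only the coordinates $q_j$ are random. Write $\bar q_j=\mathbb Eq_j$. Take the inner product of (11) with $e_{2j}$, and of (12) with $e_{2j-1}$. Admissibility and Lemma A.2(i) give
$$\delta^4p_j=-\mathbb E\,\partial_{p_j}h+O(\delta^5),\qquad(a+\kappa)q_j+\kappa'\bar q_j=\partial_{q_j}h+O(\delta^2).\tag{14}$$
Here
$$\partial_{q_j}h=m\big(1-u_j+\delta\omega(p_j)\big)\min\{(q_j)_+,s_j\}+mu_js_j+\delta s_{\lambda_{j-1}}.$$
Averaging the second relation gives $b\bar q_j=\mathbb E\,\partial_{q_j}h+O(\delta^2)$. Since $m>b$, we conclude that
$$|q_j|=O(s_j+\delta)\ \text{ for every response},\qquad\bar q_j\ge u_js_j+\frac\delta b\,s_{\lambda_{j-1}}-O(\delta^2).\tag{15}$$

**Step a. Nodes with $p_j<2$.** In this range no amplitude depends on $p_j$. Apart from the $j$th summand, $p_j$ affects only the weights in the left subtree of $j$, through the factor $1-u_j$. At most $k$ of these contribute. The first inequality in (9) gives
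$$-\partial_{p_j}h\ge S'(p_j-1)\Big[\frac m2\Big(\frac mb-1\Big)s_j^2-\frac{4W_j}k\Big]+m\delta\,|\omega'(p_j)|\,\Theta(q_j,s_j).$$
The bracket is nonnegative for large $k$, because $m>b$ and $W_j\le s_j^2$.

By (14), $p_j\ge-O(\delta)\ge-1$, so $|\omega'(p_j)|=1$. Using (14) again, $\mathbb E\Theta(q_j,s_j)=O(\delta^3)$. Jensen's inequality, (9) and (15) then give
$$\min\{(\bar q_j)_+,s_j\}=O(\delta^{3/2}),\qquad u_js_j=O(\delta^{3/2}).\tag{16}$$

**Step b. No node resists a change of its amplitude.** We claim that $\mathbb E\,\partial_{s_j}H_j=O(\delta)$ for every $j$, where
$$\partial_{s_j}H_j=m\big(1-u_j+\delta\omega(p_j)\big)(q_j-s_j)_++mu_j\Big(q_j-\frac mbs_j\Big).$$
If $p_j\ge2$, then $u_j=1$ and the first term is $O(\delta)$. Also $\partial_{q_j}h=ms_j+O(\delta)$, so $\bar q_j=ms_j/b+O(\delta)$. This proves the claim in that case.

If $p_j<2$, the second term is $O(u_js_j+\delta)=O(\delta)$ by (15) and (16). For the first term, (15) gives $\mathbb E(q_j-s_j)_+=O(\delta)$ when $s_j\le\delta$. When $s_j>\delta$, (9) gives $\mathbb E(q_j-s_j)_+\le\mathbb E\Theta(q_j,s_j)/s_j=O(\delta^2)$.

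**Step c. Walking down the tree.** Suppose $s_j=1$ and $W_j\ge1/2$. We show that $p_j\notin[2,4]$. For $p_j$ in this interval, the contributions to $-\mathbb E\,\partial_{p_j}h$ are as follows.

- The term containing $\psi(p_j)$ contributes $k^{-2}W_j\ge k^{-2}/2$.
- The factor $\omega(p_j)$ and the weights in the right subtree contribute nonnegative amounts.
- The factor $u_j$ has zero derivative.
- At most $k$ node amplitudes and one leaf amplitude have nonzero derivative, each of size $O(1)$. By Step b and (15), they contribute $O(k\delta)=O(k^{-3})$.

The total is at least $k^{-2}/4$ for large $k$. This contradicts (14), which bounds it by $O(\delta^4)$.

Now start at the root. Move left if $p_j<2$ and right if $p_j>4$. Both moves keep the amplitude equal to $1$. A right move preserves the weight. By (16), a left move multiplies it by $1-O(\delta^{3/2})$. So the weight stays above $1/2$, the walk is well defined, and it reaches a leaf of amplitude $1$.

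Suppose this leaf is $\lambda_{j-1}$ for some $j\le J$. The walk turned left at $j$, so $s_j=1$ and $p_j<2$. Then (15) gives $\bar q_j\ge\delta/b-O(\delta^2)$, which contradicts (16). Hence the leaf is $\lambda_J$, the right child of $J$, and $p_J>4$. ∎

**Lemma A.5.** *Draw $e_1,\dots,e_{2J}$ independently and uniformly from the unit sphere, and run any algorithm with at most $2^k$ queries. With probability $1-o(1)$, the vectors are admissible and the output satisfies $\|x\|>R$ or $p_J<1$.*

*Proof.* For fixed $w\ne0$, a uniform unit vector $e$ satisfies $\Pr(|\langle e,w\rangle|\ge\eta\|w\|)\le2\exp(-d\eta^2/2)$. A union bound over pairs gives admissibility.

Fix the algorithm's random seed. Consider a simulated run in which query $i$ is answered after replacing $e_{i+1},\dots,e_{2J}$ by zero. Count the output as one more query, so that there are at most $2^k+1\le2J$ queries. In this run, query $i$ depends only on $e_1,\dots,e_{i-1}$.

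Consider the following event. For all $l\ge i$, each block $w\in\{x,v\}$ of query $i$ with $\|w\|\le2R$ satisfies $|\langle e_l,w\rangle|<\delta^2$. By independence, it fails with probability at most
$$O(4^k)\exp\big(-d\delta^4/(8R^2)\big)=O(4^k)\exp(-k^4/8)=o(1).$$
On this event every simulated answer is the true answer. Indeed, if a block has norm above $2R$, the cutoff vanishes near the query. Otherwise all coordinates from position $i$ onward are dormant near it, and Lemma A.2(ii) applies. The real and simulated runs therefore coincide. The event applied to the output, with $l=2J$, proves the claim. ∎

**Proof of Theorem 3.4.** For admissible vectors, define
$$\hat F(x,y)=\frac{F(\sqrt c\,x,\,cR^3y)}{cR^6},\qquad\hat G(x,y)=\frac{G(\sqrt c\,x,\,cR^3y)}{c^2R^6},\qquad\hat Y=\frac Y{cR^3},\qquad z_0=0 .$$

We first check Assumption 3.1. By Lemma A.2(i), derivatives of the cutoff change the $y$-Hessian by $O(k/R)$. So the curvature of $\hat G$ in $y$ lies in $[a-m-o(1),\,a+o(1)]$. By (8) and $a<L$, this interval lies strictly inside $(-\rho,L)$.

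The other Hessian blocks of $G$ are $O(k^3R)$, so those of $\hat G$ are $o(1)$. The Hessian of $\hat F$ has norm at most $\delta$. This gives parts (i) and (ii). Furthermore, $F(0)-\inf F=O(cR^2/\delta)$ and $G(0)-\inf G=O(kR)$. Thus the rescaled instance has $U(0)=o(1)$, which gives part (iii). All these estimates are uniform in $c\ge1$.

Let $\hat\Upsilon$ be the objective (2) of the rescaled instance with penalty $c$. Let $\Upsilon$ be that of the original instance with penalty $1$. Then
$$\hat\Upsilon(x,y,\theta)=\frac1{cR^6}\,\Upsilon(\sqrt c\,x,\,cR^3y,\,cR^3\theta).$$
Take $\epsilon=\delta^5/(\sqrt c\,R^6)=k^{-140}/\sqrt c$. Any $\epsilon$-stationary point of $\hat\Upsilon$ rescales to a $\delta^5$-stationary point of $\Upsilon$. By Lemmas A.3 and A.4, that point has $\|x\|\le R$ and $p_J>4$.

By Lemma A.5, an algorithm making at most $2^k$ queries outputs such a point with probability $o(1)$, even conditioned on admissibility. By averaging, for large $k$ its success probability is at most $1/10$ on some admissible instance. ∎
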